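# On-Line Sampling at the Price of the Best Batch Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line sampling algorithms for frequent itemsets divide the permitted error probability $\delta$ among several looks at the data. This is cheap when sample sizes come from the Chernoff bound. We ask whether it is still cheap in comparison with the best possible batch algorithm, for whose sample size no formula is known. We show that it is. For every collection of itemsets and every class of databases, one on-line algorithm classifies each itemset within $1+o(1)$ times the optimal batch size for its unknown frequency, plus two transactions, as $\delta\to0$. The main tool is an error reduction that works with a fraction of one extra sample. Any algorithm with $n$ transactions and small error $\delta$ yields, for every $N>n$, one with $N$ transactions and error at most $(\delta\ln^6(1/\delta))^{N/(n+1)}$. The exponent is optimal, while majority voting gains nothing below $N=3n$. We also determine the worst case cost of halving $\delta$: for large $n$ it is a factor $1+(\ln\ln(1/\delta)\pm O(1))/\ln(1/\delta)$.

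## 1 Introduction

Mining association rules begins with deciding which itemsets of a collection $C$ are frequent. For a large database it is natural to decide this from a random sample [20, 21]. A batch algorithm fixes the size of the sample in advance. Domingo, Gavaldà and Watanabe [5] proposed instead to read transactions one at a time, so that itemsets far from the support threshold are classified early. Their algorithm ASAR divides the permitted error probability $\delta$ among all its steps. Their algorithm Hybrid gives $\delta/2$ to an on-line algorithm and $\delta/2$ to a batch algorithm, so that it is never much slower than batch sampling.

These divisions look harmless because the sample sizes are computed from the Chernoff bound, where $\delta$ enters only through
$$L=\ln(1/\delta).$$
But the starting point of [5] is that this bound overestimates, and much better batch bounds have since been obtained from the structure of the itemsets and the transactions [2, 17]. For the *best* batch algorithm there is no formula, and it is not evident that error $\delta/2$ costs about as much as error $\delta$. Our question is therefore this: **what does on-line sampling cost when it is measured against the best batch algorithm?**

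The general way to reduce the error of an arbitrary algorithm is to take the majority, or median, of runs on disjoint samples [11]. With $k$ runs the error is of order $\delta^{\lceil k/2\rceil}$. Thus any gain requires three runs, and this method answers our question with a factor 3.

A numerical example shows that overlapping runs can do better. Suppose that an algorithm uses 100000 transactions and has error $10^{-3}$. Place 21 blocks of 10000 transactions on a circle, and run the algorithm on each window of 10 consecutive blocks. The pairs of disjoint windows form a cycle of length 21. Since the cycle is odd, for each itemset some two disjoint windows agree, and we output their answer. A mistake requires that one of 21 pairs of independent runs fail together. Hence 210000 transactions give error at most $2.1\cdot10^{-5}$, however many itemsets there are.

The difficulty is to go below twice the original size, where no two runs are independent. We prove three results, with constants that do not depend on the itemsets, the databases or the algorithm.

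1. An algorithm with $n$ transactions and small error $\delta$ can be turned, as a black box, into one with any number $N>n$ of transactions and error at most $(L^6\delta)^{N/(n+1)}$. The exponent is optimal (Theorems 3.3 and 6.1).
2. Halving the error takes at most $(\ln L+8)\lceil n/L\rceil$ extra transactions, and it can take $(\ln L-1)\,n/L$ (Theorems 4.1 and 6.2). This is the worst case price of the division made in Hybrid.
3. One on-line algorithm matches the optimal batch sizes for all frequencies at once, up to two transactions and a factor $1+O((\ln L+\ln\ln (B+2))/L)$. Here $B$ is the largest of these sizes (Theorem 5.1).

Earlier progressive samplers for itemsets [15, 18] are analysed against particular deviation bounds. In statistics, Lai and Shih [13] construct sequential tests for exponential families whose maximum size is close to the fixed sample size. Koning and van Meer [12] and Holmes and Walker [10] turn a given fixed-size test into a sequential one; the latter report an inflation of about 2% in standard problems. Narayanan et al. [14] study instance optimal sequential estimation up to constant factors, and amplify by medians. Majority voting is known to be wasteful for particular problems [4], and votes over overlapping subsamples are used in learning [9, 16]. We know of no earlier error reduction for arbitrary algorithms that uses $(1+\epsilon)n$ samples. Our first two results apply to any testing problem with independent, identically distributed observations.

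Section 2 states the problem and the tools. Section 3 gives the error reduction, and Section 4 refines it for the case of halving. Section 5 presents the on-line algorithm. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2 Preliminaries

A database $\mathcal T$ is a finite multiset of transactions, each a subset of a fixed finite set of items. The frequency $\mathrm{fr}(X)$ of an itemset $X$ is the fraction of transactions that contain it. Transactions are drawn uniformly and independently, and an algorithm sees only the items in them. We fix a collection $C$ of itemsets and an arbitrary class $\mathcal D$ of databases. The class expresses what is known in advance, such as a bound on the length of transactions.

For thresholds $0<\sigma'<\sigma<1$, the problem of [5] is to meet the following conditions, for all $X\in C$ together, with probability at least $1-\delta$.

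(C1) If $\mathrm{fr}(X)\ge\sigma$, then $X$ is declared frequent.

(C2) If $\mathrm{fr}(X)<\sigma'$, then $X$ is declared non-frequent.

We allow more general problems. A *task* assigns to each $\mathcal T\in\mathcal D$ and each $X\in C$ a nonempty interval of acceptable real answers. Classification uses the answers 0 and 1, and estimating frequencies is another example. An output is *wrong* if any of its answers is unacceptable. An *$(n,\delta)$-algorithm*, where $n\ge1$, is a possibly randomized algorithm that reads $n$ transactions and is wrong with probability at most $\delta$ on every database in $\mathcal D$.

We say that $\delta$ is *small* if it is below a suitable absolute constant. For a vector $a$ and a set $U$ of indices we write $a(U)=\sum_{i\in U}a_i$.

Our algorithms split the sample into blocks $Z_1,\dots,Z_M$ and run a given $(n,\delta)$-algorithm on various sets of blocks. Each block also carries an independent source of random bits. A run uses the first $n$ transactions of its blocks and the random bits of its lowest-numbered block. Thus each run depends only on its own blocks and is wrong with probability at most $\delta$.

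To combine the runs, we designate some sets of runs as *winning*. This is a *voting rule* if

- the empty set is not winning,
- supersets of winning sets are winning, and
- of any set and its complement, at least one is winning.

For each $X$, the *vote* returns the largest answer $y$ given by a run such that the runs answering at least $y$ form a winning set.

**Lemma 2.1.** If the output of the vote is wrong, then the set $W$ of wrong runs is winning.

**Proof.** Let $y$ be an unacceptable answer returned for $X$. The runs answering at least $y$ are winning. The runs answering more than $y$ are not, so those answering at most $y$ are winning. Since $y$ lies above or below the acceptable interval, one of these two winning sets is contained in $W$. □

The event in this lemma does not mention $X$, which is why $|C|$ will not appear in our bounds. The next lemma bounds such events. It is a pointwise form of the chain rule argument behind Shearer's entropy inequality [3].

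**Lemma 2.2.** Let $Z_1,\dots,Z_M$ be independent, and let $E$ be an event of positive probability determined by them. There is a random vector $a\in\mathbb R^M$, defined almost surely on $E$, with $\sum_i a_i=\ln(1/\Pr\{E\})$ and the following property. For every set $U$ of indices and every event $F$ determined by $(Z_i)_{i\notin U}$,
$$\mathbb E\big[\mathbf 1_{E\cap F}\,e^{a(U)}\big]\le\Pr\{F\}.$$

**Proof.** Let $h_i=\Pr\{E\mid Z_1,\dots,Z_i\}$. Put $f_i=h_i/h_{i-1}$ if $h_{i-1}>0$, and $f_i=1$ otherwise. Almost surely on $E$, all the $h_i$ are positive and $h_M=1$. Hence $a_i=\ln f_i$ has the required sum.

The left side of the inequality is at most $\mathbb E[\mathbf 1_F\prod_{i\in U}f_i]$. Fix the blocks outside $U$, which fixes $\mathbf 1_F$, and integrate the blocks in $U$ in decreasing order of index. The factor $f_i$ does not depend on later blocks, and its integral over $Z_i$ is 1. So the factors disappear one by one, leaving $\Pr\{F\}$. □

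We also use a theorem on fair division.

**Theorem 2.3.** (Stromquist and Woodall [19]) Given three non-atomic probability measures on a circle and $\alpha\in[0,1]$, there is a union of at most two intervals that has measure $\alpha$ under all three.

## 3 The Fractional Vote

Let $2\le m<M$, and index the blocks by the cycle $\mathbb Z_M$. An *arc* is a set of cyclically consecutive indices. Let $\mathcal F_k$ be the family of $k$-element sets that are unions of at most two arcs. We make one run for each $S\in\mathcal F_{m-1}$. For $Q\subseteq\mathcal F_{m-1}$, let
$$Q^+=\{T\in\mathcal F_m:\ T\supset S\text{ for some }S\in Q\}.$$
We call $Q$ *winning* if there is a probability distribution on $Q^+$ under which every block is covered with probability exactly $m/M$. This can be tested by linear programming. Figure 1 shows the resulting algorithm FV, for *Fractional Vote*.

```
Algorithm FV (A, M, m, b)
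1  draw M blocks of b transactions each;
2  for all S in F_{m-1} do run A on the blocks in S;
3  for all X in C do
4     output the largest answer y for X such that
         the runs answering at least y form a winning set;
```
Figure 1: Pseudo-code of algorithm FV.

We first check that this is a voting rule. The statement is a fractional relative of the two-colour case of the theorem of Alon, Frankl and Lovász [1] on monochromatic matchings. It is important here that only $O(M^3)$ sets are coloured.

**Lemma 3.1.** If $\mathcal F_{m-1}=Q_0\cup Q_1$, then $Q_0$ or $Q_1$ is winning.

**Proof.** Suppose that neither is. For $c=0,1$, the vector $(m/M,\dots,m/M)$ then lies outside the convex hull of the indicator vectors of $Q_c^+$, so a linear functional $w_c$ separates it strictly from them. All these vectors have coordinate sum $m$. We may therefore add a constant to the coordinates of $w_c$ and rescale, making $w_c$ a probability vector with
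$$w_c(T)<m/M\qquad\text{for all }T\in Q_c^+.\tag{1}$$
If $Q_c$ is empty, any probability vector will do.

Divide a circle into $M$ cells of length 1, and spread the $i$th coordinate of $w_c$ uniformly over cell $i$. Apply Theorem 2.3, with $\alpha=m/M$, to these two measures and the uniform measure. Let $y_i$ be the length of the part of cell $i$ covered by the two intervals. Then
$$\sum_i y_i=m,\qquad \langle w_0,y\rangle=\langle w_1,y\rangle=m/M.\tag{2}$$

Call a set of indices *compatible* if it contains $\{i:y_i=1\}$ and is contained in $\{i:y_i>0\}$. Every compatible set is a union of at most two arcs. Indeed, the cells that one interval meets in positive length form an arc, and only the two ends of this arc can be omitted.

Consider the polytope of vectors in $[0,1]^M$ that satisfy (2) and agree with $y$ wherever $y_i\in\{0,1\}$. It contains $y$, so it has a vertex $y'$. Put $I=\{i:y'_i=1\}$ and $H=\{i:0<y'_i<1\}$. Since (2) consists of three equations, $|H|\le3$. Moreover $y'(H)$ is an integer, so it is 0, 1 or 2. In these three cases, respectively,
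$$y'=\mathbf 1_I,\qquad y'=\sum_{i\in H}y'_i\,\mathbf 1_{I\cup\{i\}},\qquad y'=\sum_{i\in H}(1-y'_i)\,\mathbf 1_{I\cup (H\setminus\{i\})}.$$
In each case $y'$ is a convex combination of indicators of compatible $m$-sets, any two of which share at least $m-1$ elements. By (2), we can choose $T_0$ and $T_1$ among these sets with $w_c(T_c)\ge m/M$.

If $T_0\ne T_1$, let $S=T_0\cap T_1$, which is compatible. If $T_0=T_1$, obtain $S$ by deleting an end of a maximal arc of $T_0$. Either way $S\in\mathcal F_{m-1}$, so $S\in Q_c$ for some $c$. Then $T_c\in Q_c^+$, contradicting (1). □

We now prove the reliability of FV. For one fixed distribution on $Q^+$, a bound of this form follows from Finner's inequality [8]. The point is to handle all distributions together, as the disjointness lemma of Erdős and Tetali [6] does for families of independent events.

**Theorem 3.2.** Let $A$ be an $(n,\delta)$-algorithm, let $2\le m<M$, and suppose that $(m-1)b\ge n$. Then FV reads $Mb$ transactions and is wrong with probability at most
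$$\big(2Mm(M-m)\,\delta\big)^{M/m}.$$

**Proof.** Let $E$ be the event that the set $W$ of wrong runs is winning. By Lemma 2.1 it suffices to bound $\Pr\{E\}$, which we may assume positive. Take $a$ from Lemma 2.2. For $T\in\mathcal F_m$, let $F_T$ be the event $T\in W^+$. It is determined by the blocks in $T$.

On $E$ there is a distribution on $W^+$ that misses each block with probability $1-m/M$. Under it, the mean of $a(\mathbb Z_M\setminus T)$ is $(1-m/M)\ln(1/\Pr\{E\})$. Some $T\in W^+$ reaches this mean, so on $E$
$$\sum_{T\in\mathcal F_m}\mathbf 1_{F_T}\,e^{a(\mathbb Z_M\setminus T)}\ \ge\ \Pr\{E\}^{m/M-1}.$$
Integrating over $E$ and using Lemma 2.2 gives
$$\Pr\{E\}^{m/M}\le\sum_{T\in\mathcal F_m}\Pr\{F_T\}\le K\delta,$$
where $K$ is the number of pairs $S\subset T$ with $S\in\mathcal F_{m-1}$ and $T\in\mathcal F_m$.

There are $M$ sets $T$ consisting of one arc, each in at most $m$ pairs. There are $M(m-1)(M-m-1)/2$ sets with two maximal arcs, each in at most four pairs, since only an end can be deleted. Hence $K\le Mm+2M(m-1)(M-m-1)\le2Mm(M-m)$. □

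With blocks of one transaction, the exponent is exactly $N/(n+1)$. Larger blocks remove the dependence of the leading factor on $n$.

**Theorem 3.3.** Let $\delta$ be small. If a task has an $(n,\delta)$-algorithm, then for every $N>n$ it has an algorithm with $N$ transactions and error at most $(L^6\delta)^{N/(n+1)}$. For $N\le3n$ this algorithm makes $O(L^3)$ calls to the given one.

**Proof.** Put $\rho=N/(n+1)$, and suppose first that $\rho\le\lceil L\rceil$. Choose
$$b=\lceil(n+1)/L\rceil,\qquad M=\lfloor N/b\rfloor,\qquad m=\lceil n/b\rceil+1.$$
Since $b-1<(n+1)/L$, we have $Mb\ge N(1-1/L)$ and $mb\le(n+1)(1+2/L)$. Thus $M/m\ge\rho(1-3/L)$. Also $M\le\rho L$ and $m\le L+2$, which gives the bound on the number of calls and $2M^2m\le3L^5$.

If $M>m$, use FV. If $M\le m$, run the given algorithm once. In both cases the error $\delta'$ is at most $(3L^5\delta)^{M/m}$, so
$$\ln(1/\delta')\ge\rho(1-3/L)(L-5\ln L-\ln3)\ge\rho\,(L-5\ln L-5).\tag{3}$$

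For general $N$ we iterate. Let $n_0=n$, $L_0=L$, and
$$n_{i+1}=\lceil L_i\rceil(n_i+1),\qquad L_{i+1}=\lceil L_i\rceil(L_i-5\ln L_i-5)\ge L_i^2/2.$$
By (3), there is an $(n_i,e^{-L_i})$-algorithm for every $i$. Put $r_i=L_i/(n_i+1)$ and $\eta_i=(5\ln L_i+6)/L_i$. Since $n_{i+1}\ge L_i$, we have $r_{i+1}\ge(1-\eta_i)r_i$. The growth of $L_i$ gives $\sum_i\eta_i\le6(\ln L)/L$ for small $\delta$.

Take $i$ with $n_i<N\le n_{i+1}$, and apply (3) to the $i$th algorithm. The resulting error $\delta'$ satisfies
$$\ln(1/\delta')\ge Nr_i(1-\eta_i)\ge Nr_0\Big(1-\sum_j\eta_j\Big)\ge\frac N{n+1}\,(L-6\ln L).\qquad\square$$

## 4 A Refinement: the Cost of Halving the Error

Theorem 3.3 halves the error at a relative cost $O((\ln L)/L)$, apart from two transactions. A different voting rule, with more runs, gives the exact leading term.

**Theorem 4.1.** Let $\delta$ be small and let $u=\lceil\ln L\rceil+7$. If a task has an $(n,\delta)$-algorithm, then it has an $(n+u\lceil n/L\rceil,\ \delta/2)$-algorithm.

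**Proof.** Let $b=\lceil n/L\rceil$ and $M=\lceil L\rceil+u$, so $M\le2L$. Split the $n+ub$ transactions into $M$ blocks of size at most $b$, some possibly empty. For every sequence $\omega=(i_1,\dots,i_u)$ of distinct indices, make a run on the blocks outside $\omega$. These hold at least $n$ transactions. We write $\mathbb E_\omega$ for the uniform average over such sequences.

Put $v=\lfloor u/2\rfloor$, and associate five sets with $\omega$:
$$V_1=\{i_1\},\quad V_2=\{i_2\},\quad V_3=\{i_2,\dots,i_u\},\quad V_4=\{i_1,\dots,i_v\},\quad V_5=\{i_{v+1},\dots,i_{2v}\}.$$
For $a\in\mathbb R^M$ let $G_a(\omega)=\frac15\sum_{k=1}^5e^{a(V_k)}$. Define the *weight* of a set $Q$ of runs by
$$\mathrm{wt}(Q)=\inf\Big\{\mathbb E_\omega[\mathbf 1_{\omega\in Q}\,G_a(\omega)]\ :\ \sum_ia_i=\ln(2/\delta)\Big\},$$
and call $Q$ winning if $\mathrm{wt}(Q)>2$.

We first show that this is a voting rule. Only the condition on complements needs proof. It suffices to show that
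$$\mathbb E_\omega\min(G_a,G_{a'})\ge5\tag{4}$$
for any two vectors $a,a'$ with sum $\ln(2/\delta)$. The weights of $Q$ and its complement then add up to at least 5.

Let $h=3\ln L$. Call a vector *heavy* if some coordinate exceeds $h$, and *light* otherwise. If at most $u$ coordinates are deleted from a light vector, the others have average at least $(L-uh)/M\ge1-1/u$. Now condition on any initial segment of $\omega$, and let $Y$ be the sum of a light vector over the next $k$ indices of $\omega$. It follows that
$$\mathbb E\,Y\ge k-1\qquad\text{and}\qquad Y\le kh.\tag{5}$$

*Both vectors are heavy.* With probability at least $M^{-2}$, the set $\{i_1,i_2\}$ contains a coordinate exceeding $h$ for each of them. So the left side of (4) is at least $L^3/(5M^2)\ge L/20$.

*Both vectors are light.* By (5) with $k=v$, we have $Y\ge v/2$ with probability at least $(v/2-1)/(vh)\ge1/(4h)$. Apply this to $a(V_4)$, and then conditionally to $a'(V_5)$. The left side of (4) is at least $e^{v/2}/(80h^2)\ge L^{1/4}/(80h^2)$, which exceeds 5 for small $\delta$.

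*One vector, say $a$, is heavy and the other is light.* Condition on $i_1$ being a fixed coordinate where $a$ exceeds $h$. This has probability $1/M$. With $Y=a'(V_3)$ we then have $\min(G_a,G_{a'})\ge e^{\min(h,Y)}/5$. For every $z\le uh$,
$$e^{\min(h,z)}\ge e^{u-3}(z-u+3).$$
For $z\le h$ this follows from $e^x\ge x$. For $z>h$ the right side is at most $e^5L\,uh\le L^3$. By (5) we have $\mathbb E\,Y\ge u-2$, so the left side of (4) is at least $e^{u-3}/(5M)\ge e^4/10>5$.

This proves (4), and we turn to reliability. Let $E$ be the event that the set $W$ of wrong runs is winning, and suppose that $\Pr\{E\}>\delta/2$. Take $a$ from Lemma 2.2. The run $\omega$ does not depend on the blocks of any of its sets $V_k$. So $\mathbb E[\mathbf 1_E\mathbf 1_{\omega\in W}G_a(\omega)]\le\delta$ for each $\omega$.

Put $D=\ln(2\Pr\{E\}/\delta)>0$. Adding $D/M$ to every coordinate of $a$ gives a vector with sum $\ln(2/\delta)$, and multiplies $G_a$ by at most $e^D$. Averaging over $\omega$, we get
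$$\delta\ \ge\ e^{-D}\,\mathbb E[\mathbf 1_E\,\mathrm{wt}(W)]\ >\ 2e^{-D}\Pr\{E\}\ =\ \delta,$$
a contradiction. Lemma 2.1 completes the proof. □

Consequently the construction of Hybrid in [5] can be applied to every batch algorithm.

**Corollary 4.2.** Let $\delta$ be small. Given any $(n,\delta)$-algorithm for (C1) and (C2), and any on-line algorithm $A'$ with error $\delta/2$, there is an on-line algorithm with error $\delta$ that classifies each itemset no later than $A'$ does and never reads more than $n+(\ln L+8)\lceil n/L\rceil$ transactions.

**Proof.** Follow $A'$ up to the sample size of Theorem 4.1. Then classify the remaining itemsets by the algorithm of that theorem, applied to the same transactions. Each part errs with probability at most $\delta/2$. □

## 5 Adapting to All Frequencies: Algorithm USAR

We now compare on-line sampling with batch algorithms that are told how far from the threshold they need to look. A batch algorithm *separates* $P$ from $P'$ if, on every database in $\mathcal D$ and with probability at least $1-\delta$, it declares non-frequent all $X\in C$ with $\mathrm{fr}(X)\in P$ and frequent all $X\in C$ with $\mathrm{fr}(X)\in P'$. Let $B(p)$ be the least positive number of transactions with which some batch algorithm separates

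- $[0,\sigma')$ from $[p,1]$, if $p\ge\sigma$;
- $[0,\sigma')$ from $[\sigma,1]$, if $\sigma'\le p<\sigma$;
- $[0,p]$ from $[\sigma,1]$, if $p<\sigma'$.

Write $B=B(\sigma)$ for the optimal batch size of the original problem. Then $B(p)\le B$, and the Hoeffding bound gives $B\le\lceil2\ln(|C|/\delta)/(\sigma-\sigma')^2\rceil$.

These numbers limit every on-line algorithm. Suppose that one guarantees, with probability $1-\delta$ on every database in $\mathcal D$, to satisfy (C1) and (C2) and to classify all itemsets of frequency at least $p\ge\sigma$ within $t\ge1$ transactions. Stop it at time $t$ and declare the remaining itemsets non-frequent. This shows that $t\ge B(p)$. The case $p<\sigma'$ is symmetric, and a deadline for all itemsets must be at least $B$. The next theorem nearly meets all these limits with one algorithm.

**Theorem 5.1.** Let $\delta$ be small. For every $C$, $\mathcal D$, $\sigma$ and $\sigma'$ there is an on-line algorithm that, on every database in $\mathcal D$ and with probability at least $1-\delta$, satisfies (C1) and (C2) and classifies every $X\in C$ within
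$$(1+\epsilon)\big(B(\mathrm{fr}(X))+2\big)\ \text{ transactions,}\qquad\epsilon=O\!\left(\frac{\ln L+\ln\ln(B+2)}{L}\right).$$
The implied constant is absolute. The algorithm never reads more than $(1+\epsilon)(B+2)$ transactions.

**Proof.** Let $t_1=1$ and $t_{j+1}=\min\{B,\lfloor(1+1/L)t_j\rfloor+1\}$, ending at the first $J$ with $t_J=B$. Then $J\le2+2L\ln B$. For each integer $1\le t\le B$, the first $t_j\ge t$ is at most $(1+1/L)t$. Put
$$P_j^+=\{p\ge\sigma:B(p)\le t_j\},\qquad P_j^-=\{p<\sigma':B(p)\le t_j\}.$$

There is an algorithm $A_j^+$ with $t_j$ transactions that separates $[0,\sigma')$ from $P_j^+$. This is clear if $P_j^+$ is empty or has a least element. Otherwise, let $p_k\in P_j^+$ decrease to the infimum, and take algorithms with $t_j$ transactions that separate $[0,\sigma')$ from $[p_k,1]$. Each is a finite table of output probabilities, so a subsequence converges. A given database has finitely many frequencies, and for large $k$ those in $P_j^+$ are all at least $p_k$. By continuity, the limit algorithm errs on that database with probability at most $\delta$.

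In the same way, there is an algorithm $A_j^-$ with $t_j$ transactions that separates $P_j^-$ from $[\sigma,1]$. Let $A_J$ solve the original problem with $B$ transactions. Set
$$\rho=\frac{L+\ln(2J)}{L-6\ln L},\qquad N_j=\lceil\rho(t_j+1)\rceil.$$
Theorem 3.3 gives versions of these algorithms that use $N_j$ transactions and have error at most $\delta/(2J)$. Figure 2 combines these amplified versions into algorithm USAR, for *Universal Sampling for Association Rules*.

```
Algorithm USAR
1  for j = 1 to J-1 do
2     extend the sample to N_j transactions;
3     declare frequent each unclassified X
         that the amplified A_j^+ labels frequent;
4     declare non-frequent each unclassified X
         that the amplified A_j^- labels non-frequent;
5     if all itemsets are classified then stop;
6  end
7  extend the sample to N_J transactions;
8  classify the remaining itemsets with the amplified A_J;
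```
Figure 2: Pseudo-code of algorithm USAR.

With probability at least $1-\delta$, none of the $2J-1$ amplified algorithms is wrong. Then line 3 never declares an itemset of frequency below $\sigma'$, line 4 never declares one of frequency at least $\sigma$, and line 8 is correct. So (C1) and (C2) hold.

For efficiency, let $p=\mathrm{fr}(X)$ and let $j$ be the first index with $t_j\ge B(p)$. Either $j=J$ or $p\in P_j^+\cup P_j^-$. Hence, on the same event, $X$ is classified within
$$N_j\le\rho(t_j+2)\le\rho(1+1/L)(B(p)+2)$$
transactions. Since $\ln(2J)\le\ln L+\ln\ln(B+2)+\ln8$, we can take $1+\epsilon=\rho(1+1/L)$. □

In particular, $\epsilon\to0$ as $\delta\to0$ whenever $\ln\ln(B+2)=o(L)$. The theorem counts transactions, and the optimal batch algorithms it calls need not be fast. The same construction accepts any explicit batch algorithms in their place and then matches their sample sizes.

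## 6 The Tightness of the Bounds

All three lower bounds use a single item, with $\mathcal D$ the class of all databases. The probability of an event determined by a bounded number of transactions is a polynomial in the frequency $p$. So guarantees extend by continuity to $p=\sigma'$ and $p=\sigma$.

We start with the exponent $N/(n+1)$.

**Theorem 6.1.** Let $n$ be odd, $N$ even and $0<\delta<1$. There are thresholds for which an $(n,\delta)$-algorithm exists, while every algorithm with $N$ transactions has error at least $\delta^{N/(n+1)}/\sqrt{8N}$.

**Proof.** Choose $q<1/2$ with $(4q(1-q))^{(n+1)/2}=\delta$, and let $\sigma'=q$ and $\sigma=1-q$. The majority of $n$ transactions errs with probability at most $2^{n-1}q^{(n+1)/2}(1-q)^{(n-1)/2}\le\delta$.

Each sample in which the item occurs $N/2$ times is equally likely under $p=q$ and $p=1-q$. Hence the errors of any algorithm at these two frequencies add up to at least
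$$\binom N{N/2}(q(1-q))^{N/2}\ge\frac{\delta^{N/(n+1)}}{\sqrt{2N}}.\qquad\square$$

The next theorem matches Theorem 4.1. It also shows that $L^6$ in Theorem 3.3 cannot be replaced by $L^c$ with $c<1$.

**Theorem 6.2.** Let $n\ge1$ and $\delta\le1/8$. There are thresholds for which an $(n,\delta)$-algorithm exists, while every $(N,\delta/2)$-algorithm has $N\ge n+(\ln L-1)\,n/L$.

**Proof.** Define the thresholds by $(1-\sigma')^n=1-\delta$ and $(1-\sigma)^n=\delta$. Declaring the item frequent exactly when it occurs is an $(n,\delta)$-algorithm.

Consider an $(N,\delta/2)$-algorithm with $n\le N\le2n$. Let $\theta$ be the probability that it declares the item frequent, given exactly one occurrence. This number does not depend on $p$.

At $p=\sigma'$, exactly one occurrence has probability $N\sigma'(1-\sigma')^{N-1}\ge\delta(1-\delta)^2$, because $n\sigma'\ge\delta$. Therefore $\theta\le1/(2(1-\delta)^2)\le2/3$.

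At $p=\sigma$ we have $\sigma/(1-\sigma)=e^{L/n}-1\ge L/n$, so exactly one occurrence has probability at least $L\delta^{N/n}$. Therefore $L\delta^{N/n}/3\le\delta/2$, that is,
$$(N/n-1)L\ge\ln(2L/3).$$
This gives the claim for $n\le N\le 2n$. The right side is positive, so $N=n$ is impossible, and hence so is $N<n$. For $N>2n$ the claim is immediate. □

Finally, the double logarithm in Theorem 5.1 cannot be removed. This phenomenon goes back to Farrell [7]. We include a short proof for our form of the guarantee.

**Theorem 6.3.** Let $\delta\le1/32$, $\sigma'=1/2$ and $\sigma=1/2+\gamma$. If an on-line algorithm has the guarantee of Theorem 5.1 with some $\epsilon\ge0$, then $1+\epsilon\ge\ln\ln(1/\gamma)/(10L+5)$.

**Proof.** Put $c=(1+\epsilon)(2L+1)$. By the Hoeffding bound, the deadline at frequency $1/2+g$, for $g\ge\gamma$, is at most $c/g^2$. Let $r=\lceil3\sqrt c\,\rceil$, and let $g_j=r^{-j}$ for $1\le j\le J=\lfloor\ln(1/\gamma)/\ln r\rfloor$. Let $F_j$ be the event that the item is declared frequent within $c/g_j^2$ transactions, and let $F_0$ be empty. Then $\Pr_{1/2}\{F_j\}\le\delta$ and $\Pr_{1/2+g_j}\{F_j\}\ge1-\delta$.

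For an event $F$ determined by $t$ transactions, the Cauchy–Schwarz inequality gives
$$\Pr\nolimits_{1/2+g}\{F\}^2\le(1+4g^2)^t\,\Pr\nolimits_{1/2}\{F\}.$$
Hence $\Pr_{1/2+g_j}\{F_{j-1}\}\le(e^{4/9}\delta)^{1/2}\le1/4$, and so $\Pr_{1/2+g_j}\{F_j\setminus F_{j-1}\}\ge1/2$. The same inequality now yields $\Pr_{1/2}\{F_j\setminus F_{j-1}\}\ge e^{-4c}/4$.

These events are disjoint, so $J\le4\delta e^{4c}$. Thus $\ln(1/\gamma)\le(J+1)\ln r\le e^{5c}$, which is the claim. □

## 7 Conclusions

The small overhead that Domingo, Gavaldà and Watanabe found for their hybrid algorithm is not an artifact of the Chernoff bound. At high confidence it persists against the best batch algorithm, for every collection of itemsets and every class of databases, and one can adapt to all frequencies at once. The reason is that error reduction does not need whole repetitions: a fraction of an extra sample raises $\ln(1/\delta)$ by nearly the same fraction.

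Our sharp statements are asymptotic in $\delta$. Theorem 3.2 holds for every $\delta$, but the proofs of Theorems 3.3, 4.1 and 5.1 need values far below the 0.01 used in the experiments of [5]. It remains open whether a hybrid with overhead tending to zero as $n$ grows always exists for a fixed $\delta$. We have also not determined the best power of $L$ in Theorem 3.3, which lies between 1 and 6. Finally, we have studied deadlines that hold with probability $1-\delta$; the corresponding question for expected sample sizes is a different one.
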